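# INTERIOR-POINT METHODS FOR NONCONVEX NONLINEAR PROGRAMMING: A SHORT PROOF OF GLOBAL CONVERGENCE FOR AN ℓ₁ PENALTY APPROACH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the global convergence theorem of Benson, Sen, and Shanno for their ℓ₁ penalty interior-point method. The assumptions on the problem are theirs: twice continuous differentiability, bounded primal iterates, and, for feasible problems, existence of a first-order point and exactness of the penalty. The original proof rests on the convergence theory of Chen and Goldfarb. Ours uses two algebraic identities and a limit point argument, and it needs no outside convergence result. We make explicit that the Hessian modification has a uniform margin, that the line search is of backtracking type, that each penalty problem is solved to its limit, and that the stopping tolerance is small if the problem is infeasible. Examples show that the theorem is false if the margin or either condition on the tolerances is dropped. When all primal iterates lie in one compact set, we also prove finite termination for sufficiently small positive tolerances.

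*Key words and phrases.* interior-point methods, nonlinear programming, exact penalty functions, global convergence.

## 1. INTRODUCTION

Relaxing every constraint of a nonlinear programming problem (NLP) gives an interior-point method a strictly feasible starting point, even when the NLP is degenerate or infeasible. In [1], Benson, Sen, and Shanno combine such a relaxation with a primal-dual Newton iteration. Their main result, Theorem 1 of [1], states that under smoothness, boundedness, and exactness assumptions the method stops after finitely many penalty updates. It then has a first-order point either of the NLP or of the problem of minimizing the constraint violation.

The hard part of that theorem is the convergence of the inner iterations. In [1], this is obtained by verifying the hypotheses of Theorems 3.12 and 3.14 of Chen and Goldfarb [4]. The analysis in [4] also has to treat equality constraints, an ℓ₂ penalty parameter that may diverge, and Fritz John points at which a constraint qualification fails. We know of no other proof for this algorithm.

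This paper replaces that chain of results with a direct argument built on three observations:

1. Up to a bounded term, the barrier function is a sum of coercive functions of one slack each. This bounds all slacks from above and below at once.
2. The two multiplier estimates of a relaxed constraint add up to its penalty parameter. Together with the Hessian modification, this keeps the Newton matrix positive definite at a limit point.
3. The multiplier update is a projection onto an interval containing the primal multiplier estimate. Hence the multipliers converge wherever the primal steps tend to zero.

No constraint qualification, active set, or Lipschitz estimate appears.

Several ingredients come from earlier work. In [7], Gould, Orban, and Toint apply an interior-point method to a smooth ℓ₁ reformulation and point out its regularity. Safeguards that tie the multipliers to their primal estimates are used in [10], [5], and [4]. Our treatment of the line search is a form of the textbook limit point argument for the Armijo rule [2, Section 1.2]. The Schur complement used below is from [1], as is the idea of exploiting the sum of the multiplier estimates, which serves there to bound the relaxation variables. In [3], Byrd, Marazzi, and Nocedal rule out convergence to nonstationary points for a class of feasible line search interior methods. In [6], De Marchi and Themelis eliminate the relaxation variables and pass the subproblems to a generic solver, so their results concern a different algorithm.

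Section 2 describes the method, and Section 3 contains the complete proof. The theorem needs one clarification. The pseudocode of [1] uses a single positive tolerance, but the proof there treats the penalty problems as solved exactly and takes a small constraint violation as evidence of feasibility. We prove the theorem in that sense. In Section 4 we treat positive tolerances, and we show that with a single arbitrary tolerance the statement is false. The local results of [1] are not considered here.

## 2. THE PENALTY INTERIOR-POINT METHOD

After splitting each equality into two inequalities, the NLP is

$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\ge 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $r:\mathbb R^n\to\mathbb R^m$. Given penalty parameters $d>0$ in $\mathbb R^m$, and writing $z=(x,\xi)$, the penalty problem is

$$\min_z\ F(z)=f(x)+d^T\xi\quad\text{s.t.}\quad c(z)=\begin{bmatrix}r(x)+\xi\\ \xi\end{bmatrix}\ge0. \tag{2}$$

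Its multipliers are $y=(u,\psi)\in\mathbb R^{2m}$. Let $A$ and $J$ be the Jacobians of $r$ and $c$, let $C=\operatorname{diag}(c)$ and $Y=\operatorname{diag}(y)$, and let $r^-=\max\{-r,0\}$ componentwise. Norms are Euclidean, and $e$ is a vector of ones. The barrier function and the residual are

$$\rho(z;\mu)=F(z)-\mu\sum_{l=1}^{2m}\log c_l(z),\qquad \operatorname{res}(z,y;\mu)=\left\|\begin{bmatrix}\nabla F-J^Ty\\ Cy-\mu e\end{bmatrix}\right\|,$$

where $\nabla F-J^Ty=(\nabla f-A^Tu,\ d-u-\psi)$.

### 2.1. The three algorithms

Fix $\mu>0$ and an iterate with $c(z^k)>0$ and $y^k>0$. Let $H^k$ be a symmetric modification of $H(x^k,u^k)$, where $H(x,u)=\nabla^2f(x)-\sum_l u_l\nabla^2r_l(x)$. With all quantities evaluated at the iterate, the Newton system for the direction $\Delta z^k$ and the multiplier estimates $w^k=(v^k,\lambda^k)$ is

$$\operatorname{diag}(H^k,0)\,\Delta z^k-J^Tw^k=-\nabla F,\qquad Cw^k+YJ\Delta z^k=\mu e.$$

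Setting $M^k=\operatorname{diag}(H^k,0)+J^TC^{-1}YJ$, we obtain

$$M^k\Delta z^k=-\nabla\rho(z^k),\qquad w^k=\mu C^{-1}e-C^{-1}YJ\Delta z^k,\qquad v^k+\lambda^k=d. \tag{3}$$

*Hessian modification.* Put $p_l=u_l/(r_l+\xi_l)$, $q_l=\psi_l/\xi_l$, and

$$S^k=H^k+A^T\operatorname{diag}\Big(\frac{p_lq_l}{p_l+q_l}\Big)A.$$

This is the matrix tested in (13) of [1]. The quadratic form of $M^k$ at $(s,t)$ is $s^TH^ks+\sum_l\big[p_l((As)_l+t_l)^2+q_lt_l^2\big]$. Completing squares gives

$$\begin{bmatrix}s\\t\end{bmatrix}^TM^k\begin{bmatrix}s\\t\end{bmatrix}=s^TS^ks+\sum_{l=1}^m(p_l+q_l)\Big(t_l+\frac{p_l(As)_l}{p_l+q_l}\Big)^2. \tag{4}$$

In [1], the modification is kept small and must make $M^k$ "sufficiently positive definite." We require only that

$$S^k\succeq\kappa I,\qquad \|H^k\|\le K\big(1+\|H(x^k,u^k)\|\big), \tag{5}$$

for constants $\kappa,K>0$ that may depend on the barrier problem. A shift $H^k=H+\delta I$ with $0\le\delta\le\kappa+\|H\|$ can always achieve this. By (4), the first condition is weaker than $M^k\succeq\kappa I$.

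*Steplength.* Fix $\tau,\omega\in(0,1)$. A step $\alpha>0$ is *acceptable* if

$$c(z^k+\alpha\Delta z^k)>0,\qquad \rho(z^k+\alpha\Delta z^k)-\rho(z^k)<\tau\alpha\nabla\rho(z^k)^T\Delta z^k. \tag{6}$$

If $\Delta z^k=0$, every step counts as acceptable. Otherwise all small steps are acceptable, since $M^k\succ0$. We set $z^{k+1}=z^k+\alpha^k\Delta z^k$, where $\alpha^k\in(0,1]$ is acceptable and

$$\alpha^k\ge\omega\quad\text{or some step in }(0,\alpha^k/\omega]\text{ is unacceptable.} \tag{7}$$

Condition (7), which is left implicit in [1], excludes needlessly short steps. Ordinary backtracking satisfies it, with or without a fraction-to-the-boundary rule.

*Multipliers.* Fix $0<\theta<1<\gamma$. The update (9) of [1] can be written as

$$y_l^{k+1}=\text{the projection of }w_l^k\text{ onto }\left[\min\Big\{\theta y_l^k,\frac{\mu}{c_l(z^k)}\Big\},\ \frac{\gamma\mu}{c_l(z^k)}\right]. \tag{8}$$

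The method consists of three nested loops.

> **Algorithm 1** (fixed $d$, $\mu$, and $\epsilon>0$). While $\operatorname{res}(z^k,y^k;\mu)>\epsilon$, compute $(z^{k+1},y^{k+1})$ as above.

> **Algorithm 2** (fixed $d$; parameters $\mu^0,\epsilon^0>0$, $\beta\in(0,1)$, $\eta\ge0$). Start from the given $x$, any $\xi>r^-(x)$, and any $y>0$. For $j=0,1,\dots$, return $(z^j,y^j)$ if $\operatorname{res}(z^j,y^j;0)\le\eta$. Otherwise, obtain $(z^{j+1},y^{j+1})$ by running Algorithm 1 from $(z^j,y^j)$ with $\mu=\beta^j\mu^0$ and $\epsilon=\beta^j\epsilon^0$. If $\eta=0$ and the loop does not end, the output is any limit point of $\{(z^j,y^j)\}$.

> **Algorithm 3** (parameters $d^0>0$, $\nu>1$, an integer $\hat\imath>1$, $\hat\epsilon>0$). For passes $i=0,1,\dots$, starting each call from the most recent $x$:
>
> (a) If $i=\hat\imath$, run Algorithm 2 with $f\equiv0$ and $d=e$ to get $(\hat x,\hat\xi,\hat u,\hat\psi)$. Stop if $\|\hat\xi\|\ge\hat\epsilon$.
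>
> (b) Run Algorithm 2 with $d^i=\nu^id^0$ to get $(x^i,\xi^i,u^i,\psi^i)$. Stop if $\|\xi^i\|\le\hat\epsilon$.

The pseudocode of [1] has $\eta=\hat\epsilon$. Its convergence proof uses limit points of Algorithm 2 with the stopping test ignored, which corresponds to $\eta=0$.

### 2.2. Definitions

**Definition 1.** A pair $(x,u)$ is a *first-order point of* (1) if $r(x)\ge0$, $u\ge0$, $\nabla f(x)=A(x)^Tu$, and $u^Tr(x)=0$. A pair $(z,y)$ is a *first-order point of* (2) if $c(z)\ge0$, $y\ge0$, and $\operatorname{res}(z,y;0)=0$. The $x$-components of these points form the sets $\mathcal S$ and $\mathcal S_d$, respectively.

**Definition 2.** The penalty is *exact* if there is a $\hat d$ with $\mathcal S_d\subseteq\mathcal S$ for all $d>\hat d$.

**Definition 3.** The *infeasibility problem* is (2) with $f\equiv0$ and $d=e$.

## 3. GLOBAL CONVERGENCE RESULTS

We work from the innermost loop outward. Lemmas 1 and 2 treat Algorithm 1, Lemmas 3 and 4 treat Algorithm 2, and Theorem 1 treats Algorithm 3.

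**Assumption 1.** *The functions $f$ and $r$ are of class $C^2$.*

**Assumption 2.** *During each call of Algorithm 2, the points $x^k$ generated by Algorithm 1 stay in a bounded set.*

These are the first two assumptions of [1]. The bound is understood to be common to the successive barrier problems, so that the limit points used in [1] exist.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For each call of Algorithm 1 there is an $L>0$ such that, for all $k$ and all components $l$,*

$$1/L\le c_l(z^k)\le L,\qquad 0<y_l^{k+1}\le\gamma\mu L,\qquad u_l^{k+1}+\psi_l^{k+1}\ge\min\{d_l/2,\ \mu/L\}.$$

*Proof.* With $a=\frac12(d,d)\in\mathbb R^{2m}$, we have

$$\rho(z)=f(x)-\tfrac12d^Tr(x)+\sum_{l=1}^{2m}\big(a_lc_l(z)-\mu\log c_l(z)\big).$$

Along the iterates, $\rho$ does not increase and $f-\frac12d^Tr$ is bounded. Each function $t\mapsto a_lt-\mu\log t$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. This gives the first bound, and (8) then gives the second.

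By (3), one of $v_l^k$ and $\lambda_l^k$ is at least $d_l/2$. It is projected onto an interval whose upper end is at least $\mu/L$, which gives the third bound. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold. Then Algorithm 1 stops after finitely many iterations.*

*Proof.* Suppose not. By Lemma 1 and (5), there is a subsequence $\mathcal K$ along which $(z^k,y^k,H^k)\to(\bar z,\bar y,\bar H)$, with $c(\bar z)>0$, $\bar y\ge0$, and $\bar u+\bar\psi>0$. At the limit every $p_l+q_l$ is positive, so $S^k\to\bar S\succeq\kappa I$, and (4) shows that $M^k\to\bar M\succ0$. Hence, along $\mathcal K$,

$$\Delta z^k\to\bar\Delta=-\bar M^{-1}\nabla\rho(\bar z).$$

Assume that $\bar\Delta\ne0$. Then $g=\nabla\rho(\bar z)^T\bar\Delta$ satisfies $g<\tau g<0$. By continuity there is an $\bar\alpha\in(0,1]$ such that, for all large $k\in\mathcal K$ and all $\alpha\in[0,\bar\alpha]$,

$$c(z^k+\alpha\Delta z^k)>0,\qquad \nabla\rho(z^k+\alpha\Delta z^k)^T\Delta z^k<\tau\nabla\rho(z^k)^T\Delta z^k.$$

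Integration in $\alpha$ shows that every step in $(0,\bar\alpha]$ is acceptable, so $\alpha^k\ge\omega\bar\alpha$ by (7). Thus $\rho$ falls by at least $\tau\omega\bar\alpha|g|/2$ infinitely often. This is impossible, because $\rho(z^k)$ is nonincreasing and, by Lemma 1, bounded below.

Therefore $\bar\Delta=0$ and $\nabla\rho(\bar z)=0$. Along $\mathcal K$ we get $z^{k+1}\to\bar z$ and, by (3), $w^k\to y^*:=\mu C(\bar z)^{-1}e$. The interval in (8) contains $\mu/c_l(z^k)$, so $y_l^{k+1}$ lies between $w_l^k$ and $\mu/c_l(z^k)$. Both tend to $y_l^*$. Consequently,

$$\operatorname{res}(z^{k+1},y^{k+1};\mu)\to\operatorname{res}(\bar z,y^*;\mu)=\|\nabla\rho(\bar z)\|=0,$$

and the stopping test is eventually met, a contradiction. ∎

The remaining steps use only standard properties of the residual.

**Lemma 3.** *Let Assumption 1 hold and fix $d>0$. Suppose that $c(z^j)\ge0$, $y^j\ge0$, $\{x^j\}$ is bounded, and $\operatorname{res}(z^j,y^j;0)\to0$. Then $\{(z^j,y^j)\}$ is bounded, and its limit points are first-order points of (2). Every first-order point of (2) has $\xi=r^-(x)$.*

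*Proof.* Since $y^j\ge0$ and $u^j+\psi^j\to d$, the multipliers are bounded. In the identity

$$(u_l+\psi_l)\xi_l=u_l(r_l+\xi_l)+\psi_l\xi_l-u_lr_l,$$

the right side is bounded along the sequence and $u_l+\psi_l\to d_l>0$. Hence $\{\xi^j\}$ is bounded. Limit points are first-order points by continuity. At a first-order point, one of $u_l$ and $\psi_l$ is positive, so $\min\{r_l+\xi_l,\xi_l\}=0$, that is, $\xi_l=r_l^-(x)$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold. If $\eta>0$, Algorithm 2 stops after finitely many iterations. If $\eta=0$, its output exists and is a first-order point of (2).*

*Proof.* By Lemma 2, each call of Algorithm 1 ends. Its stopping test and the triangle inequality give

$$\operatorname{res}(z^{j+1},y^{j+1};0)\le\beta^j\big(\epsilon^0+\sqrt{2m}\,\mu^0\big)\to0. \tag{9}$$

This proves the first claim, and Lemma 3 gives the second. ∎

We now add the last assumption of [1].

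**Assumption 3.** *If (1) is feasible, then $\mathcal S\ne\emptyset$ and the penalty is exact.*

When $\eta=0$, the tolerance $\hat\epsilon$ plays no part inside Algorithm 2. We may therefore fix the sequence of outputs that Algorithm 3 produces with its two tests ignored. The value of $\hat\epsilon$ only decides where this sequence is cut off.

**Theorem 1.** *Let Assumptions 1, 2, and 3 hold, with $\eta=0$ and $\hat\epsilon>0$. If (1) is infeasible, suppose also that $\hat\epsilon\le\|\hat\xi\|$. Then Algorithm 3 stops after finitely many passes, with one of the following outcomes:*

1. *It stops in step (b), $\|\xi^i\|\le\hat\epsilon$, and $(x^i,u^i)$ is a first-order point of (1) with $r$ replaced by $r+\xi^i$.*
2. *It stops in step (a), at a first-order point of the infeasibility problem with $\|r^-(\hat x)\|\ge\hat\epsilon$.*

*For all sufficiently small $\hat\epsilon$, the condition for infeasible problems holds, and outcome 1 gives a first-order point of (1) itself. If (1) is feasible, then all but finitely many terms of the uncut sequence $\{(x^i,u^i)\}$, and all of its limit points, are first-order points of (1).*

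*Proof.* By Lemmas 3 and 4, every output is a first-order point of the problem being solved and has $\xi=r^-(x)$. This gives the descriptions of the two outcomes.

Case 1: (1) is feasible. Choose $N$ with $d^N>\hat d$. For $i\ge N$, exactness gives $x^i\in\mathcal S$. Thus $\xi^i=r^-(x^i)=0$, and $(x^i,u^i)$ is a first-order point of (1). The algorithm stops by pass $N$. The first-order conditions define a closed set, so they also hold at every limit point.

Case 2: (1) is infeasible. Then $\hat\xi=r^-(\hat x)\ne0$. Since $\hat\epsilon\le\|\hat\xi\|$, the algorithm stops by pass $N=\hat\imath$.

Finally, let $\hat\epsilon$ be smaller than every nonzero number among $\|\hat\xi\|,\|\xi^0\|,\dots,\|\xi^N\|$. Then the condition in Case 2 holds, and a stop in step (b) forces $\xi^i=0$. ∎

## 4. BEHAVIOR UNDER OTHER TOLERANCES AND SAFEGUARDS

The proof of Theorem 1 does not depend on this section. We first give a version in which all three loops are finite. We then show that the conditions on $\hat\epsilon$, $\eta$, and $\kappa$ cannot be dropped.

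### 4.1. Positive Inner Tolerances

**Theorem 2.** *Let Assumption 1 hold, let $\eta,\hat\epsilon>0$, and suppose that every $x$ generated by the method lies in a compact set $X$. Then each call of Algorithm 2 is finite and ends with residual at most $\eta$. Moreover:*

1. *If (1) is infeasible, Algorithm 3 stops whenever $\hat\epsilon$ is at most the positive number $\min_X\|r^-\|$.*
2. *If (1) is feasible and Assumption 3 holds, Algorithm 3 stops whenever $\eta\le\eta_0$, where $\eta_0>0$ depends only on $f,r,X,d^0,\nu$, and $\hat\epsilon$.*
3. *For any tolerances, if Algorithm 3 does not stop, then $\{(x^i,\xi^i,u^i/\nu^i,\psi^i/\nu^i)\}$ is bounded. Its limit points are first-order points of (2) with $f\equiv0$ and $d=d^0$, and they satisfy $\|r^-(x)\|\ge\hat\epsilon$.*

*Proof.* The calls are finite by Lemma 4. Part 1 follows from $\hat\xi\ge r^-(\hat x)$.

For part 2, fix $N$ with $d^N>\hat d$. By exactness, every first-order point of (2) with $d=d^N$ has $\xi=0$. By Lemma 3, the residual for $d^N$ therefore has a positive infimum over the points with $x\in X$, $c(z)\ge0$, $y\ge0$, and $\|\xi\|\ge\hat\epsilon$. Any smaller $\eta_0$ forces a stop by pass $N$.

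For part 3, the residual of the scaled point for $f\equiv0$ and $d=d^0$ is at most $\nu^{-i}(\eta+\max_X\|\nabla f\|)$, which tends to zero. Since $\|\xi^i\|>\hat\epsilon$ for all $i$, Lemma 3 gives the claim. ∎

In the examples below, the line search tries the steps $\frac12,\frac14,\dots$ in order.

### 4.2. Infeasibility Detection

Given any $\hat\epsilon>0$, consider

$$f(x)=\tfrac12\big(x_1-\tfrac{\hat\epsilon}2\big)^2+\tfrac12x_2^2,\qquad r(x)=\big(x_1-\tfrac{3\hat\epsilon}4,\ -4x_1\big),\qquad d^0=(4,1). \tag{10}$$

Start with $x_2=-1$, take $\mu^0\le\frac12$, and use shifts $H+\delta I$. The problem is infeasible, so Assumptions 1 and 3 hold.

We check Assumption 2. The variable $x_2$ decouples in (3), with $\Delta x_2=-x_2/(1+\delta)$ in step (b) and $\Delta x_2=0$ in step (a). It therefore stays in $[-1,0]$, and a negative value stays negative at every trial point.

Next, $c(z)>0$ implies $|x_1|\le\|\xi\|\le F(z)$ and $c_l(z)\le5\|\xi\|$. Hence $\rho(z;1)\ge-B$ for a constant $B$. The quantity

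$$V(z;\mu)=\frac{\rho(z;\mu)+\mu B}{1-\mu}=F(z)+\frac{\mu}{1-\mu}\big(\rho(z;1)+B\big)$$

does not increase when a step is taken or when $\mu$ is reduced. Throughout a call of Algorithm 2 started at $z^0$, it follows that

$$|x_1|\le\|\xi\|\le V(z^0;\tfrac12). \tag{11}$$

Now let $\eta=0$. All subproblems are convex, so their first-order points are minimizers. The function $(d^0)^Tr^-(x)$ is smallest exactly when $0\le x_1\le3\hat\epsilon/4$, and this set contains the minimizer of $f$. Step (b) therefore always returns

$$x=(\hat\epsilon/2,\ 0),\qquad \xi=(\hat\epsilon/4,\ 2\hat\epsilon).$$

The function $e^Tr^-(x)$ is smallest exactly when $x_1=0$, so step (a) returns $\hat\xi=(3\hat\epsilon/4,0)$. Neither test is ever met. The condition on $\hat\epsilon$ in Theorem 1 thus cannot be omitted.

### 4.3. A Single Tolerance

With $\eta=\hat\epsilon$, termination can fail even on a feasible problem. We first construct a run on (10) and then change the problem away from that run.

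Start each call up to and including pass $\hat\imath$ with $\xi=r^-(x)+e$ and $u=\psi=d+\hat\epsilon e$. The initial residual exceeds $\hat\epsilon$, so by (9) the output has residual at most $\epsilon^0+2\mu^0$. By (11), these finitely many outputs are bounded independently of $\epsilon^0$ and $\mu^0$. Lemma 3 shows that, for small $\epsilon^0$ and $\mu^0$, they are as close as we wish to the minimizers found in Section 4.2. Hence no test is met, and the last output $x^*$ satisfies

$$\hat\epsilon/4<x_1^*<3\hat\epsilon/4,\qquad\|\nabla f(x^*)\|<\hat\epsilon.$$

Both constraints are violated at $x^*$, and $A^Td^i=0$. The choice $(\xi,u,\psi)=(-r(x^*),d^i,0)$ therefore has residual $\|\nabla f(x^*)\|<\hat\epsilon$. Start every later call at $x^*$ with strictly interior values sufficiently close to this choice. The call returns at once, with $\xi_2>4x_1^*>\hat\epsilon$. Thus Algorithm 3 never stops.

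This run evaluates $f$, $r$, and their derivatives at only finitely many points $x$, all with $x_2<-s$ for some $s>0$. Add to $r_1$ a smooth nondecreasing function $h(x_2)$ that equals $0$ for $x_2\le-s$ and $3\hat\epsilon/4$ for $x_2\ge0$. The run is unchanged.

The new problem has the first-order point $x=0$, $u=(0,\hat\epsilon/8)$, and its penalty is exact. Indeed, a first-order point of (2) satisfies $x_2=u_1h'(x_2)\ge0$, so $r(x)=(x_1,-4x_1)$ there. Then $x_1$ minimizes the convex function

$$\tfrac12(x_1-\hat\epsilon/2)^2+d_1\max\{-x_1,0\}+4d_2\max\{x_1,0\}.$$

For $d_2>\hat\epsilon/8$ this forces $x_1=0$, so $\xi=0$ and $x\in\mathcal S$. Assumptions 1–3 all hold, yet the algorithm does not terminate.

### 4.4. Positive Definiteness without a Margin

Mascarenhas [9] and Jarre and Toint [8] show that Newton's method with a line search can converge to a nonstationary point. The following example, in the same spirit, shows that $S^k\succeq\kappa I$ cannot be weakened to $S^k\succ0$.

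Take $m=1$ and $r\equiv0$, and start with $\xi=2\mu/d$ and $u=\psi=d/2$. These values never change, and Algorithm 1 without modification reduces to Newton's method for $f$.

Let $s_k=(-\frac12)^k$ for $k\ge1$. Choose a smooth function $b$ supported in $[-\frac14,\frac14]$, with $0\le b\le\frac1{12}$ and $b(\sigma)=\sigma^2$ near $0$. Define

$$f(s,t)=\phi(s)+\tfrac12t^2,\qquad \phi(s)=s^4\Big(1-\sum_{k\ge1}\big(6-\tfrac43s_k^4\big)\,b(s/s_k-1)\Big).$$

The summands have disjoint supports, and $\phi^{(j)}(s)=O(|s|^{4-j})$ for $j\le2$, so $\phi$ is $C^2$. Moreover,

$$\phi(s)\ge\tfrac12s^4,\qquad\phi(s_k)=s_k^4,\qquad\phi'(s_k)=4s_k^3,\qquad\phi''(s_k)=\tfrac83s_k^6.$$

At $(s_k,t)$ with $0<t\le1$, the Hessian is positive definite and the Newton direction is $(-\frac32s_k^{-3},-t)$. A trial step $2^l16^{-k}$ with $l\ge1$ increases $f$ by at least $s_k^4(16^l/2-1-2^l)>0$ and is rejected. The step $16^{-k}$ satisfies (6) with $\tau=\frac1{10}$ and leads to $(s_{k+1},(1-16^{-k})t)$.

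Starting from $(s_1,1)$, the iterates are bounded and have $\partial f/\partial t=t\ge14/15$. Assumptions 1–3 hold, but Algorithm 1 never stops if $\epsilon<14/15$.

## 5. CONCLUSION

We have proved the global convergence theorem of [1] directly, under its three assumptions and with the algorithmic conventions of Section 2. The whole analysis of the inner iteration is contained in Lemmas 1 and 2. Two further points emerge:

- Second derivatives serve only to keep the matrices $H^k$ bounded. The same proof applies to $C^1$ functions and any bounded symmetric matrices $H^k$ with $S^k\succeq\kappa I$, including safeguarded quasi-Newton approximations.
- Exactness concerns exact first-order points, and it does not control points whose residual is below a fixed tolerance. The inner tolerance should therefore be chosen separately from the feasibility tolerance, as in Theorem 2.
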